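\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\allowdisplaybreaks
\begin{document}

\title{The Most Truthful Regular Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Poisson gossip networks in which a node accepts only strictly newer packets, and a true packet stays true with a fixed probability $p\in(0,1)$ on each hop. We ask which connected regular network on $n$ nodes keeps the largest expected proportion of its nodes truthful. The optimum is $\exp(-(c_p+o(1))\sqrt{\log n})$ with $c_p=2\sqrt{2(1-p)\log(1/p)}$, whereas the proportion in the fully-connected network is polynomially small. We also find the sharp constant when the average age of information must be at most $n^\alpha$, for each fixed $\alpha\in(0,1/2]$. It follows that the optimal networks have age $n^{1/2+o(1)}$, essentially the worst possible for a connected regular network. Finally, the smallest typical hopcount in a connected regular network is $(2\sqrt2+o(1))\sqrt{\log n}$.
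\end{abstract}

\section{Introduction}
If every retransmission may turn a true packet into a false one, how should $n$ users be connected so that as many as possible hold the truth? We study this question for timely gossip. A source sends updates to uniformly random nodes of a graph $G$, nodes push their packets to uniformly random neighbors, and each node keeps the newest packet it has seen. A true packet survives each hop with probability $p$, and a false packet stays false. Let $P(G)$ be the long-run expected proportion of nodes holding a true packet.

Without a restriction on $G$, one can keep $P(G)$ large by depriving most nodes of gossip. A leaf of a star hears from the source about as often as from the center, so the star has $P(G)\ge p/2-o(1)$, at the price of an age of order $n$. We therefore take $G$ to be connected and regular, so that every node receives gossip at the same rate. The degree is part of the design.

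Yates~\cite{yates} showed that the age of information (AoI) in the fully-connected network $K_n$ is of order $\log n$, and Buyukates, Bastopcu and Ulukus~\cite{ring} obtained order $\sqrt n$ for the ring $C_n$. Maranzatto and Michelen~\cite{mm} identified the age with a first-passage time. Their examples include trees of large degree and graphs with subdivided edges, and our construction uses both ideas. Kaswan and Ulukus~\cite{ku} introduced mutating packets on $K_n$, in a model where truth wins ties. A different notion of accuracy, for Markov sources, is studied in~\cite{tekez}.

Our model is that of Maranzatto, Srivastava and Ulukus~\cite{msu}, the closest earlier work. They related information quality to the hopcount, estimated the mean hopcount as $\Theta(\log n)$ on $K_n$ and $\Theta(\sqrt n)$ on $C_n$, and obtained $P(K_n)=p^{\Theta(\log n)}$. They conjectured that degradation is always exponential in the age, which would make the freshest networks the most truthful. In first-passage percolation, logarithmic hopcounts are known for the complete graph~\cite{janson}, for sparse random graphs~\cite{bhh,ap}, and, by recent work of Dey and Kim~\cite{dk}, for regular graphs with a spectral gap and a return probability bound. We know of no earlier work that optimizes $P(G)$ or the hopcount over regular graphs.

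We determine the largest value of $P(G)$ up to a factor $1+o(1)$ in the exponent, both with and without a polynomial constraint on the age. It decays more slowly than any power of $n$. Moreover, it improves strictly as the permitted age grows toward $\sqrt n$, so the most truthful regular networks are among the stalest.

The answer has the following explanation. With degree $d$ and age $n^\alpha$, a typical packet needs at least about $\log d$ quick hops at \emph{each} end of its path, and about $2(1-\alpha)\log n/\log d$ slow hops in between. The latter is twice what a count of paths would require. The two costs balance when $\log d$ is of order $\sqrt{\log n}$. Section~\ref{sec:model} states the results. Section~\ref{sec:upper}, the main part of the paper, proves the upper bound with no assumption of expansion or symmetry. Section~\ref{sec:lower} gives networks that attain it.

\section{System Model and Preliminaries}\label{sec:model}
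\subsection{Age and Truthfulness}
Let $G$ be a connected simple $d$-regular graph on a set $\cN$ of $n$ nodes. Each ordered pair $(x,y)$ of neighbors has a Poisson clock of rate $1/d$. When it \emph{rings}, $x$ sends its packet to $y$. The source sends its current version to each node at rate $1/n$, and we call such a transmission an \emph{injection}. New versions are created at a fixed Poisson rate $\lambda_e\in(0,\infty]$, where $\lambda_e=\infty$ means that each injection is newer than the last. All clocks are independent. A node accepts a packet exactly when it is strictly newer than its own.

The clocks run for all real times, and we observe the network at time $0$. Let $H_i$ be the number of hops made by the packet at node $i$, including the injection, and let $H$ be $H_i$ at a uniformly random node. Then
\begin{align}
P(G)=\E\,p^{H}.
\end{align}

A \emph{chain} is a possibly empty sequence of rings at increasing times along a walk. We write $(x,s)\to(y,t)$, and say that $(x,s)$ \emph{reaches} $(y,t)$, if a chain leads from $x$ to $y$ during $(s,t]$. The age $X_i$ is the time since the last injection that reaches $(i,0)$. The average age is $X(G)=\frac1n\sum_i\E X_i$.

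Logarithms are natural, and throughout
\[
L=\log n,\qquad q=1-p,\qquad \beta=\log(1/p).
\]
We take $n$ large. Implicit constants may depend on the fixed parameters, but not on $G$ or $d$.

\subsection{Percolation and Main Results}
The \emph{spreading process} from a set $A$ is the growing set of nodes reached by chains from $A$. When $A$ is a single node, each node is reached along an \emph{earliest chain}, which enters each of its nodes at the first possible time. A stored packet has always followed the earliest chain from its injection, since otherwise some node on its path would have rejected it.

For $D\subseteq\cN$, give the edges of the induced graph $G[D]$ independent exponential weights of mean $d$. Let $T_D(x,y)$ and $H_D(x,y)$ be the weight and the number of edges of the lightest path, or \emph{geodesic}, between $x$ and $y$. Set $T_D(x,y)=\infty$ if there is no path. By memorylessness, the earliest chains from $x$ inside $D$, with the waiting times between their rings, have the law of the geodesics from $x$ with their edge weights.

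We use the multivariate Mecke formula and the Harris--FKG inequality for Poisson processes~\cite{lp}. We also use \cite[Theorem~2]{mm}: if every node is joined to the source by an additional independent exponential weight of mean $n$, then $X_i$ has the law of the passage time from $i$ to the source. In particular, if all nodes of a set $B$ lie within graph distance $r$ of $i$, then
\begin{align}\label{eq:age}
\E X_i\le dr+n/|B|.
\end{align}
For the hopcount of a stored packet we work directly with the clocks, and do not use \cite[Theorem~1]{msu}.

\begin{lem}\label{lem:age}
Every connected regular graph has $X(G)\le7\sqrt n$.
\end{lem}
\begin{Proof}
Suppose $d<\sqrt n$, and let $r=\lceil\sqrt n/d\rceil$. Taking every third node of a shortest path gives disjoint neighborhoods, so a ball of radius $3r$ has at least $\min(n,rd)\ge\sqrt n$ nodes. Now apply \eqref{eq:age}. Suppose instead that $d\ge\sqrt n$. A first-passage ball with $j\le d/2$ nodes grows at rate at least $j/2$, so it exceeds $d/2$ nodes in mean time at most $2+2L$. The lightest source edge at these nodes has mean at most $2n/d\le2\sqrt n$.
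\end{Proof}

\begin{thm}\label{thm:main}
Fix $p\in(0,1)$ and $\lambda_e\in(0,\infty]$. As $n\to\infty$, the maximum over connected regular graphs on $n$ nodes satisfies
\begin{align}\label{eq:main}
\max_G P(G)=\exp\Big(-\big(2\sqrt{2q\beta}+o(1)\big)\sqrt{\log n}\Big).
\end{align}
For each fixed $\alpha\in(0,1/2]$, the maximum over those with $X(G)\le n^\alpha$ satisfies
\begin{align}\label{eq:tradeoff}
\max_{G:\,X(G)\le n^\alpha}P(G)=\exp\Big(-\big(4\sqrt{(1-\alpha)q\beta}+o(1)\big)\sqrt{\log n}\Big).
\end{align}
Consequently, every sequence of connected regular graphs attaining the right side of \eqref{eq:main} has $X(G)=n^{1/2+o(1)}$.
\end{thm}

\begin{thm}\label{thm:hop}
Fix $\lambda_e\in(0,\infty]$. For each $\eps>0$, uniformly over connected regular graphs on $n$ nodes,
\[
\P\big[H\le(2\sqrt2-\eps)\sqrt{\log n}\big]\to0.
\]
There are such graphs for which $H/\sqrt{\log n}\to2\sqrt2$ in probability. Under the constraint $X(G)\le n^\alpha$, with $\alpha\in(0,1/2]$ fixed, both statements hold with $4\sqrt{1-\alpha}$ in place of $2\sqrt2$.
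\end{thm}

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{sec:upper}
Set
\[
K=\lfloor L^{0.6}\rfloor,\qquad J=\lceil L^{0.3}\rceil,\qquad\Delta=L^{J+5}.
\]
The \emph{wait} of a hop is the time the packet spent at the sender before that hop. A hop is \emph{slow} if its wait exceeds $\Delta$, and \emph{quick} otherwise. We use the same words for weighted edges. Paths with more than $K$ hops contribute at most $p^K$ to $P(G)$, which is negligible. For the remaining paths we bound the costs of slow and quick hops separately.

\subsection{Slow Hops}
An edge is \emph{essential} if it is the geodesic between its endpoints~\cite{mcgeoch}. Every edge of a geodesic is essential. Essential edges have been counted in complete and in certain dense graphs~\cite{hz,fp}. We need a bound for all subsets of an arbitrary graph at once. The proof combines the greedy spanner of~\cite{spanner} with a sampling argument in the spirit of~\cite{kkt}.

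\begin{lem}\label{lem:sparse}
With probability $1-O(n^{-3})$, every $S\subseteq\cN$ spans $O(L^3|S|)$ essential edges.
\end{lem}
\begin{Proof}
Rescale the weights to have mean $1$. With probability $1-O(n^{-3})$ they all lie in $[n^{-5},5L]$, which we cover by $O(L)$ intervals $(t,2t]$. Fix such an interval and a set $S$ of size $s\ge2$, and let $\kappa=2\lceil L\rceil$. For a graph $F$ on $S$, let $U_F$ be the set of edges of $G[S]$ whose endpoints are more than $\kappa$ steps apart in $F$.

Build $F$ by scanning the edges of $G[S]$ of weight at most $t/\kappa$, keeping an edge if its endpoints are currently more than $\kappa$ steps apart. This graph has girth greater than $\kappa$, so it has at most $s^{1+1/\lceil L\rceil}+s\le4s$ edges by the Moore bound. The set $U_F$ contains no edge of weight at most $t/\kappa$. It contains every essential edge of $G[S]$ of weight greater than $t$.

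Now let $F$ be deterministic. Given that a weight is at most $2t$, it is at most $t/\kappa$ with probability at least $1/(2\kappa)$. Hence the probability that $U_F$ has at least $24\kappa Ls$ edges of weight at most $2t$, but none of weight at most $t/\kappa$, is at most $n^{-12s}$. There are at most $n^{9s}$ pairs $(S,F)$ with $|S|=s$ and at most $4s$ edges in $F$. A union bound over these pairs, over $s$, and over the intervals proves the lemma.
\end{Proof}

\begin{lem}\label{lem:count}
For $k_0\ge0$, the expected number of ordered pairs whose geodesic in $G$ has at most $K$ edges, at most $k_0$ of them slow, is at most $n^{1+o(1)}(dL^4)^{k_0/2}$.
\end{lem}
\begin{Proof}
On the event of Lemma~\ref{lem:sparse}, repeatedly removing a node of least degree orients the essential edges with out-degrees $O(L^3)$. As in~\cite{hayes}, their adjacency matrix is then $B+B^{\top}$, where $B$ has row sums $O(L^3)$ and column sums at most $d$. Its operator norm is $O(\sqrt{dL^3})\le\sqrt{dL^4}$. By a Chernoff bound, with probability $1-O(n^{-3})$ every node has at most $2\Delta$ quick edges, so the adjacency matrix of the quick edges has norm at most $2\Delta$.

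The number of walks with a given pattern of quick and essential edges is at most $n$ times the product of the corresponding norms. There are at most $2^{K+1}$ patterns, and $(4\Delta)^K=n^{o(1)}$. The exceptional events contribute $O(1/n)$ to the expectation.
\end{Proof}

\subsection{Quick Hops at One End}
The goal of this subsection is Lemma~\ref{lem:end}. Roughly, it says that of the nodes reached from a given node, a fraction at most about $d^{-q}$ receive a true packet. We write $\xi$ for any quantity that is $O(e^{-cL^2})$ for some constant $c>0$. Thus $\xi$ absorbs powers of $n$. We write $a\preceq b$ for $a\le L^{O(1)}b+\xi$.

Fix $D\subseteq\cN$. For $x,y\in D$, let $Q_{xy}=1/d$ if $x$ and $y$ are neighbors, and $Q_{xy}=0$ otherwise. Given $\omega:D\to[0,n^2]$, put
\[
c_{xy}=Q_{xy}\min(\omega_x,\omega_y),\qquad c_x=\sum_{y\in D}c_{xy}\le\omega_x.
\]
Call $\omega$ \emph{admissible} if
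\begin{align}\label{eq:adm}
c_x\ge(1-3/L)\,\omega_x-\xi\qquad\text{for all }x\in D.
\end{align}
For $A\subseteq D$, write $\av f=\sum_{x\in D\setminus A}\omega_xf(x)$. Define functions $\rho_t$ and $\psi_t=1-\rho_t$ from $D$ to $[0,1]$ by
\begin{align}
\frac{d}{dt}\rho_t=\psi_t\cdot Q\rho_t,\qquad\rho_0=\one_A.
\end{align}
This is the mean-field equation~\cite{nimfa} for spreading inside $D$. Its solution increases with $t$.

\begin{lem}\label{lem:ode}
If $\omega$ is admissible and $0\le a\le b\le L$, then $\av{\rho_a\psi_b}\preceq e^{a-b}\av{\rho_b}$.
\end{lem}
\begin{Proof}
We first prove that
\begin{align}\label{eq:square}
I(a):=e^{b-a}\av{\rho_a\psi_b^2}\preceq\av{\rho_b}.
\end{align}
The idea is to move the two times toward each other. For $0\le r\le(b-a)/2$, let
\[
f=\rho_{a+r},\quad g=\rho_{b-r},\quad\psi=1-g,\quad Z=\psi+e^rg,\quad\Theta=\psi^2/Z,\quad F(r)=\sum_{x\in D}\omega_xf_x\Theta_x.
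\]
Note that $f\le g$, that $Z\ge1$, and that $\Theta_x$ is a decreasing function of $g_x$. Differentiating in $r$,
\[
f'=(1-f)\,Qf,\qquad\Theta'=\Theta\big[(1+e^r/Z)\,Qg-e^rg/Z\big].
\]
In the nonnegative terms of $F'$, replace $\omega_xQ_{xy}$ by the smaller, symmetric quantity $c_{xy}$. Since $e^rg/Z\le1$, this gives
\begin{align}\label{eq:Fprime}
F'-F\ge\sum_{x,y}c_{xy}f_xB_{xy}-2\sum_x(\omega_x-c_x)f_x\Theta_x,
\end{align}
where
\[
B_{xy}=\Theta_y(1-f_y)-\Theta_x\psi_y+\Theta_x\,e^r(\psi_x-\psi_y)/Z_x.
\]
The identity $e^r(\psi_x-\psi_y)=\psi_xZ_y-\psi_yZ_x$ lets us complete a square:
\[
B_{xy}=\Theta_y(g_x-f_y)+\psi_xZ_y\Big(\frac{\psi_x}{Z_x}-\frac{\psi_y}{Z_y}\Big)^2.
\]
We also have
\[
f_x\Theta_y(g_x-f_y)+f_y\Theta_x(g_y-f_x)\ge0.
\]
Indeed, if, say, $g_x<f_y$, then $f_x\le g_x<f_y\le g_y$. In that case $f_y\ge f_x$, $\Theta_x\ge\Theta_y$ and $g_y-f_x\ge f_y-g_x$, so the second term dominates. Therefore the first sum in \eqref{eq:Fprime} is nonnegative, and \eqref{eq:adm} gives $F'\ge(1-6/L)F-\xi$.

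Take $r=(b-a)/2$ and $m=(a+b)/2$. Integrating the last inequality gives $I(a)=e^{2r}F(0)\le Ce^rF(r)+\xi$ for an absolute constant $C$. At this value of $r$ we have $f=g=\rho_m$. Hence $e^rf\Theta$ vanishes on $A$ and satisfies
\[
e^rf\Theta\le\min(1,e^r\rho_m)\le(1-\psi_b^2)+e^r\rho_m\psi_b^2\le2\rho_b+e^r\rho_m\psi_b^2.
\]
It follows that $I(a)\le C\big(2\av{\rho_b}+I(m)\big)+\xi$. After $\lceil\log_2L\rceil$ iterations the argument of $I$ is within $1$ of $b$, and there $I\le e\av{\rho_b}$. This proves \eqref{eq:square}.

To remove the square, let $\Gamma(t)=e^{t-a}\av{\rho_a\psi_t}$ for $a\le t\le b$. If $t\le a+1$, then $\Gamma(t)\le e\av{\rho_b}$. For $t\ge a+1$, use
\[
\omega_x\big(1-(Q\rho_t)(x)\big)\le\omega_x-c_x+\sum_yc_{xy}\psi_t(y)
\]
to obtain
\[
\Gamma'-\frac3L\Gamma-\xi\le e^{t-a}\sum_{x,y}c_{xy}\rho_a(x)\psi_t(x)\psi_t(y)\le\frac12e^{t-a}\av{(\rho_a+Q\rho_a)\psi_t^2}.
\]
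Since $\psi_{a+1}\le e^{-Q\rho_a}$ pointwise, we have $Q\rho_a\le2\rho_{a+1}$. By \eqref{eq:square} for the times $a+1$ and $t$, the right side is $\preceq\av{\rho_b}$. Integrating gives $\Gamma(b)\preceq\av{\rho_b}$.
\end{Proof}

Let $\bar\rho_t(x)=1-\bar\psi_t(x)$ be the probability that the spreading process from $A$ inside $D$ has reached $x$ by time $t$. Comparisons with the mean-field equation are well studied~\cite{sk,kr}. We need a multiplicative one that lasts for a time close to $\log d$.

\begin{lem}\label{lem:compare}
Suppose that $d\ge L^6$, and let $u=\log(d/L^5)$. If $\omega$ is admissible and $0\le a\le u$, then $\av{\bar\rho_a\bar\psi_u}\preceq e^{a-u}\av{\bar\rho_u}$.
\end{lem}
\begin{Proof}
Fix $x\in D$ and $t\le u$. Let $C_r$ be the set of $z$ with $(z,t-r)\to(x,t)$ inside $D$. This is a spreading process from $\{x\}$. Put $\Pi_r=\prod_{z\in C_r}\psi_{t-r}(z)$, so that $\Pi_0=\psi_t(x)$ and $\E\Pi_t=\bar\psi_t(x)$. Rings that add a node to $C_r$ cancel the corresponding terms in the derivative of the product, leaving
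\[
\frac{d}{dr}\E\Pi_r=\E\Big[\Pi_r\sum_{z,z'\in C_r}Q_{zz'}\rho_{t-r}(z')\Big]\le\E\Big[\frac{|C_r|}{d}\,\Pi_r\log\frac1{\Pi_r}\Big].
\]
The size $|C_r|$ is dominated by a Yule process, which is geometric with mean $e^r$. So $|C_r|/d\le L^{-3}$ except with probability $\xi$. Also $s\log(1/s)\le\min(1-s,\,L^2s+\xi)$ for $s\in[0,1]$. Hence
\[
0\le\frac{d}{dr}\E\Pi_r\le\frac1L\min(\E\Pi_r,\,1-\E\Pi_r)+\xi.
\]
As $t\le L$, we get $\bar\rho_t\le\rho_t\le e\bar\rho_t+\xi$ and $\bar\psi_t\le e\psi_t+\xi$. Now apply Lemma~\ref{lem:ode}.
\end{Proof}

Call $h:\cN\to[0,\infty)$ \emph{smooth} if $\frac1d\sum_{z\sim x}(h(x)-h(z))^+\le1$ for every $x$. The next observation will supply admissible weights.

\begin{obs}\label{obs:smooth}
Let a set start from a given state at time $0$ and grow along rings, and possibly also through injections. If each node $x$ joins it at a time $T_x$ of finite mean, then $x\mapsto\E T_x$ is smooth.
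\end{obs}

Indeed, $\frac1d\sum_{z\sim x}(T_x-T_z)^+$ is the integral over $(0,T_x]$ of the rate of rings from the set to $x$. At most one such ring occurs in this interval, so the integral has mean at most $1$. Jensen's inequality finishes the argument.

For a time $\delta$, define the symmetric quantities
\[
W_D(x,y)=\E\big[p^{H_D(x,y)};\,T_D(x,y)\le\delta\big],\qquad V_D(x,y)=\P\big[T_D(x,y)\le\delta\big].
\]

\begin{lem}\label{lem:end}
Let $y\in D\subsetneq\cN$ and $L^5\le\delta\le n$. Let $\pi_D(x)$ be the probability that the spreading process in $G$ from $\cN\setminus D$ has not reached $x$ by time $\delta$. If $h\le2n$ is smooth and $h\ge1/2$ on $D$, then
\[
\sum_{x\in D}h(x)\pi_D(x)W_D(y,x)\le L^{O(1)}d^{-q}\sum_{x\in D}h(x)V_D(y,x).
\]
\end{lem}
\begin{Proof}
The claim is trivial if $d<L^6$, so assume $d\ge L^6$. The term $x=y$ makes the sum on the right at least $1/2$. It therefore suffices to prove the claim with an additive error $\xi$.

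Let $m(x)$ be the mean time for the process from $\cN\setminus D$ to reach $x$, and put
\[
\chi=\min(1,m/L^3)^{L^2},\qquad\omega=(h+L)\chi.
\]
Both functions vanish outside $D$. By Observation~\ref{obs:smooth} and convexity,
\[
\frac1d\sum_{z\sim x}(\chi(x)-\chi(z))^+\le\frac1L\min\big(1,m(x)/L^3\big)^{L^2-1}\le\frac2L\chi(x)+\xi,
\]
where the last step separates the cases $m(x)\ge L^3/2$ and $m(x)<L^3/2$. Moreover,
\[
(\omega_x-\omega_z)^+\le\chi(x)\,(h(x)-h(z))^++(h(x)+L)\,(\chi(x)-\chi(z))^+.
\]
Regularity gives $\omega_x-c_x=\frac1d\sum_{z\sim x}(\omega_x-\omega_z)^+$, so $\omega$ is admissible.

If $m(x)\ge L^3$, then $\chi(x)=1$. Otherwise, Markov's inequality on successive intervals of length $2L^3$ gives $\pi_D(x)\le2^{-\lfloor L^2/2\rfloor}$. Thus $h\pi_D\le\omega+\xi$ on $D$. Also $\omega\le(1+2L)h$ on $D$. It remains to show that
\begin{align}\label{eq:weighted}
\sum_{x\in D}\omega_xW_D(y,x)\preceq d^{-q}\sum_{x\in D}\omega_xV_D(y,x).
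\end{align}

Let $A_t$ be the spreading process from $y$ inside $D$, and let $T_x$ be its arrival time at $x$. Mark each ring \emph{clean} independently with probability $p$. Then $W_D(y,x)$ is the probability that $T_x\le\delta$ and the earliest chain to $x$ is clean. Take $u$ as in Lemma~\ref{lem:compare}. Since $u\ge\log L$, we have $1\le pu\le p(u+1)\le u$. Note also that $e^{-qu}\le L^5d^{-q}$.

Let $t\ge0$ be an integer with $t+u\le\delta$, and condition on the process up to time $t$, with $A_t=A$. Suppose $T_x\in(t+u,t+u+1]$ and the earliest chain to $x$ is clean. Then a clean chain leads from $A$ to $x$ during $(t,t+u+1]$, and no chain does so during $(t,t+u]$. The first event is increasing and the second is decreasing. By Harris--FKG, their intersection has probability at most $\bar\rho_{p(u+1)}(x)\bar\psi_u(x)$. By Lemma~\ref{lem:compare}, the contribution of this range of $T_x$ to the left side of \eqref{eq:weighted} is
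\[
\preceq d^{-q}\sum_x\omega_x\,\P[t<T_x\le t+u].
\]
Summing over $t$ counts each value of $T_x\le\delta$ at most $u+1$ times.

For the remaining range $T_x\le u$, take $A=\{y\}$. For $x\ne y$ we have $\bar\rho_u(x)\le d^{-1}\int_0^u\E|A_s|\,ds\le e^u/d\le1/2$. These nodes contribute at most
\[
\av{\bar\rho_{pu}}\le2\av{\bar\rho_{pu}\bar\psi_u}\preceq d^{-q}\av{\bar\rho_u}.
\]
Finally, $\bar\rho_{pu}\ge1/(2d)$ at the neighbors of $y$ in $D$, so $c_y\le2\av{\bar\rho_{pu}}$. By \eqref{eq:adm}, the term $\omega_y$ obeys the same bound. This proves \eqref{eq:weighted}.
\end{Proof}

\subsection{Quick Hops at Both Ends}
We return to the gossip process, in which packets compete, and extract a factor $d^{-q}$ from each end of a packet's path.

Call an injection a \emph{candidate} for $i$ if it reaches $(i,0)$ and no injection made more than $\Delta$ later does so. All candidates lie in $[-X_i-\Delta,-X_i]$. Injections have total rate $1$, and $X_i$ is a stopping time when the clocks are read backward. So the expected number of candidates is at most $1+\Delta$. The packet at $i$ comes from a candidate whenever a version is created in this interval. This fails with probability $e^{-\lambda_e\Delta}$.

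A \emph{route} $R$ consists of a self-avoiding path $x_0,\dots,x_k$ and times $t_0<\dots<t_{k+1}$, taken up to a common shift. Here $t_0$ is the injection time, hop $j$ enters $x_j$ at time $t_j$, and $t_{k+1}$ is the observation time. The earliest chain from a candidate to $i$ defines a route. Let $\mu$ be the expected counting measure of these routes, averaged over $i$. Its total mass is at most $1+\Delta$.

By the Mecke formula, $\mu$ has density $n^{-2}d^{-k}\phi(R)$ with respect to counting measure on paths and Lebesgue measure on the gaps $t_j-t_{j-1}$. Here $\phi(R)$ is the probability that the clocks, without the points of the route itself, satisfy the following conditions.
\begin{itemize}
\item[(R1)] $(x_j,t_j)\not\to(x_l,t_l)$ for all $0\le j<l\le k$.
\item[(R2)] No injection after time $t_0+\Delta$ reaches any $(x_l,t_{l+1})$ with $0\le l\le k$.
\end{itemize}
To see this, add the points of the route. A chain from $(x_0,t_0)$ that enters $x_l$ too early violates (R1) after the last added point it uses. A chain from a late injection to $(x_k,t_{k+1})$ violates (R2) before the first added ring it uses, or at its end if it uses none. Conversely, a violation of either condition produces such a chain.

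The same formula describes $W_D$. For a timed path in $D$, let $\phi_D$ be the probability that no chain inside $D$ violates (R1). Then
\begin{align}\label{eq:mecke}
W_D(y,x)=\sum_{\text{paths from $y$ to $x$ in }D}\ \int_{t_k-t_0\le\delta}(p/d)^k\,\phi_D,
\end{align}
where the integral is over the $k$ waits of the path.

\begin{obs}\label{obs:mono}
Shortening a wait, with the other gaps fixed, does not decrease $\phi$.
\end{obs}

Indeed, cut a time interval out of all clocks during that wait and close the gap. The result has the same law, and the operation creates no violation of (R1) or (R2).

Fix $\delta\in[L^5,\Delta]$, and call a hop \emph{long} if its wait exceeds $\delta$. For $w\ge\delta$, let $\cR(w)$ be the set of routes with the following properties: there is a long hop; the first and last long hops, which may coincide, have waits greater than $w$; the waits of the hops before the first long hop sum to at most $\delta$; and the same is true of the hops after the last. Let $k_1$ and $k_2$ be the numbers of hops in these initial and final segments.

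\begin{lem}\label{lem:two}
$\displaystyle\int_{\cR(5\delta)}p^{k_1+k_2}\,d\mu\le L^{O(1)}\,d^{-2q}\,(1+\Delta)$.
\end{lem}
\begin{Proof}
At each end we shorten the adjacent long wait. This gives the end segment a lead over its competitors, which allows us to apply Lemma~\ref{lem:end}.

\emph{The final segment.} Fix $j\ge1$, nodes $x_0,\dots,x_j$, times $t_0,\dots,t_{j-1}$, and a time $t>t_{j-1}+\delta$. For $z\in\{p,1\}$, let $\Phi_z(s)$ be the sum and integral of $(z/d)^{k-j}\phi$ over all completions of the route with $t_j=s$ and $t_k\le s+\delta$. We claim that
\begin{align}\label{eq:Phi}
\Phi_p(t+\delta)\le L^{O(1)}d^{-q}\,\Phi_1(t-\delta).
\end{align}

Work with the clocks without added points. Let $N_s$ be the set of nodes reached by time $s$ from injections after $t_0+\Delta$. Let $A_s$ be the union of $N_s$ and the set reached by time $s$ from the points $(x_l,t_l)$ with $l<j$. Put $D=\cN\setminus A_t$. Let $\cE$ be the event that (R1) holds for $l<j$, that (R2) holds for $l<j-1$, that $x_{j-1}\notin N_t$, and that $x_j\in D$.

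Given the clocks up to time $t$, let $h(x)$ be the mean remaining time until $x$ joins the process $N$. This is a function of $N_t$, and it is smooth by Observation~\ref{obs:smooth}. It is at most $\Delta+n\le2n$. It is at least $1/2$ on $D$, since a node receives transmissions at rate at most $2$.

Consider a completion with $t_j=t+\delta$ that ends at $x$. Conditions (R1) and (R2) imply $\cE$. They also imply that the final segment lies in $D$, that $x\notin A_{t+\delta}$, that the final segment satisfies (R1) inside $D$, and that $x\notin N_{t_{k+1}}$. Integrate the last condition over $t_{k+1}$. Given the clocks up to $t_k$, the mean of the result is at most $h(x)$, because starting $N$ later and from a larger set can only reduce the remaining time. Now condition on the clocks up to $t+\delta$, and then on those up to $t$. Using \eqref{eq:mecke}, we obtain
\begin{align}\label{eq:Phiup}
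\Phi_p(t+\delta)\le\E\Big[\one_{\cE}\sum_{x\in D}h(x)\,\pi_D(x)\,W_D(x_j,x)\Big].
\end{align}

To bound $\Phi_1(t-\delta)$ from below, apply the Mecke formula only to the injection and the first $j$ rings, with $t_j=t-\delta$. On $\cE$, these added rings form the earliest chain to $x_j$ and do not change $N$. Suppose that $(x_j,t-\delta)\to(x,t)$ inside $D$. As $x\notin A_t$, the earliest chain to $x$ must use ring $j$. Its final segment lasts at most $\delta$. The injection is a candidate for $x$ at all observation times from $t$ until $x$ joins $N$.

For each possible value of $D$, the event that this value occurs does not depend on the rings inside $D$ during $(t-\delta,t]$. On that event, neither do $\cE$ and $N_t$. Conditionally, these rings are therefore still Poisson, and
\begin{align}\label{eq:Philow}
\Phi_1(t-\delta)\ge\E\Big[\one_{\cE}\sum_{x\in D}h(x)\,V_D(x_j,x)\Big].
\end{align}
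Lemma~\ref{lem:end} applied to \eqref{eq:Phiup} and \eqref{eq:Philow} proves \eqref{eq:Phi}.

Take $j$ to be the last long hop of a route in $\cR(5\delta)$. Reducing its wait by $2\delta$ and replacing the final segment gives a route in $\cR(3\delta)$ with the same $k_1$, whose last long hop is still hop $j$. So integrating \eqref{eq:Phi} counts no route twice, and yields
\begin{align}\label{eq:step1}
\int_{\cR(5\delta)}p^{k_1+k_2}\,d\mu\le L^{O(1)}d^{-q}\int_{\cR(3\delta)}p^{k_1}\,d\mu.
\end{align}

\emph{The initial segment.} Now fix the route from its first long hop onward. Write its nodes as $y_0,\dots,y_m$. Let $s_l$ be the time of the hop into $y_l$ for $1\le l\le m$, and let $s_{m+1}$ be the observation time. Fix $t<s_1-2\delta$. We consider initial segments that end at $y_0$ and last at most $\delta$. Let $\Psi(t-\delta)$ be the sum and integral of $(p/d)^{k_1}\phi$ over those that \emph{end} at time $t-\delta$. Let $\Psi^*(t)$ be the sum and integral of $d^{-k_1}\phi$ over those that \emph{begin} at time $t$.

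For $s<s_1$, let $Y_s$ be the set of $z$ such that $(z,s)\to(y_l,s_l)$ for some $1\le l\le m$. As $s$ decreases, $Y_s$ evolves as a spreading process, since the clock rates are symmetric. Put $D=\cN\setminus Y_t$. Let $\cE'$ be the event that $y_0\in D$, that (R1) holds among $y_1,\dots,y_m$, and that no injection after $t+\Delta$ reaches any $(y_l,s_{l+1})$ with $0\le l\le m$.

For a segment ending at time $t-\delta$, conditions (R1) and (R2) imply $\cE'$. They also imply that the segment lies in $D$, starts outside $Y_{t-\delta}$, and satisfies (R1) inside $D$. The last condition concerns only rings before $t-\delta$. Condition on the clocks after $t-\delta$, and then on those after $t$. By \eqref{eq:mecke},
\[
\Psi(t-\delta)\le\E\Big[\one_{\cE'}\sum_{x\in D}\pi_D(x)\,W_D(x,y_0)\Big].
\]

For a lower bound on $\Psi^*(t)$, add the fixed rings and an injection at $(x,t)$ with $x\in D$. Suppose that $\cE'$ holds and that $(x,t)\to(y_0,t+\delta)$ inside $D$. The injection is then a candidate. Since $x\notin Y_t$, its route consists of the earliest chain to $y_0$ followed by the fixed rings.

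For each value of $D$, the event that this value occurs does not depend on the rings inside $D$ during $(t,t+\delta]$. On that event neither does $\cE'$, because $\Delta\ge\delta$. Therefore
\[
\Psi^*(t)\ge\E\Big[\one_{\cE'}\sum_{x\in D}V_D(x,y_0)\Big].
\]
Lemma~\ref{lem:end} with $h\equiv1$ gives $\Psi(t-\delta)\le L^{O(1)}d^{-q}\Psi^*(t)$.

In every route counted by $\Psi^*(t)$, the hop into $y_1$ is still the first long hop. Integrating over $t$ and over the fixed part therefore gives
\[
\int_{\cR(3\delta)}p^{k_1}\,d\mu\le L^{O(1)}d^{-q}(1+\Delta).
\]
Together with \eqref{eq:step1}, this proves the lemma.
\end{Proof}

It remains to remove the assumption that the waits have separated scales.

\begin{lem}\label{lem:quick}
Let $\cR^*$ be the set of routes with at most $K$ hops, at least one of them slow. Let $\nu(R)$ be the number of quick hops of $R$. Then
\[
\int_{\cR^*}p^{\nu}\,d\mu\le d^{-2q}\,e^{o(\sqrt L)}.
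\]
\end{lem}
\begin{Proof}
For each route in $\cR^*$, one of the $J$ intervals $(L^r,L^{r+1}]$ with $5\le r\le J+4$ contains at most $K/J$ of its waits. Divide those waits by $L$, and put $\delta=L^{r+1}/5$. Every wait is now at most $L^r$ or greater than $5\delta$. Since $KL^r\le\delta$, the new route lies in $\cR(5\delta)$. Its value of $k_1+k_2$ is at most the original $\nu$, and $\phi$ has not decreased, by Observation~\ref{obs:mono}.

For fixed $r$ and a fixed set of altered hops, this map is injective and shrinks Lebesgue measure by a factor of at most $L^{K/J}$. There are at most $J(K+1)^{K/J}$ such choices. By Lemma~\ref{lem:two}, the integral is at most
\[
J\big(L(K+1)\big)^{K/J}L^{O(1)}(1+\Delta)\,d^{-2q}=d^{-2q}\,e^{O(L^{0.3}\log L)}.
\]
\end{Proof}

\subsection{Combining the Bounds}
Assume that $X(G)\le7n^\alpha$ with $\alpha\in(0,1/2]$. By Lemma~\ref{lem:age}, the case $\alpha=1/2$ covers every connected regular graph. Fix $\eps\in(0,1/2)$, and let
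\[
\tau=n^\alpha e^K,\qquad\ell=\log(dL^4),\qquad k_0=2(1-\alpha-\eps)L/\ell.
\]
By Markov's inequality, except with probability $7e^{-K}+e^{-\lambda_e\Delta}$, the packet at a uniformly random node comes from a candidate injected in the last $\tau+\Delta$ units of time.

Sum over all injections in this period and apply Lemma~\ref{lem:count}. The probability that one of them has an earliest chain to the random node with at most $K$ hops, at most $k_0$ of them slow, is at most
\[
\frac{\tau+\Delta}{n^2}\cdot n^{1+o(1)}e^{\ell k_0/2}=n^{-\eps+o(1)}.
\]
Every other route with at most $K$ hops has more than $k_0>0$ slow hops, and so lies in $\cR^*$. Lemma~\ref{lem:quick} gives
\[
P(G)\le p^{k_0}d^{-2q}e^{o(\sqrt L)}+e^{-\Omega(L^{0.6})}.
\]
We have $\log d=\ell-o(\sqrt L)$. By the arithmetic--geometric mean inequality,
\[
\beta k_0+2q\ell\ge4\sqrt{(1-\alpha-\eps)q\beta L}.
\]
Letting $\eps\to0$ proves the upper bounds in \eqref{eq:main} and \eqref{eq:tradeoff}.

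The lower bounds on $H$ in Theorem~\ref{thm:hop} follow. The law of $H$ does not depend on $p$, and $\P[H\le x\sqrt L]\le e^{\beta x\sqrt L}P(G)$. This tends to $0$ whenever $x<4\sqrt{(1-\alpha)q/\beta}$. It remains to note that $q/\beta\to1$ as $p\to1$.

\section{Optimal Networks: Rings of Trees of Cliques}\label{sec:lower}
Fix $\alpha\in(0,1/2]$ and a constant $c>0$, and let
\[
d=2\lceil e^{c\sqrt L}\rceil,\qquad b=d/2-1,\qquad M=\lfloor n^\alpha e^{-L^{2/3}}\rfloor.
\]
Note that $M=n^{\alpha-o(1)}$ and $M^2dL=o(n)$.

A \emph{block} is $K_{d+1}$ with one edge deleted, and the endpoints of that edge are its \emph{ports}. A \emph{necklace} of length $r$ between two nodes is a row of $r$ blocks joining them through $r+1$ new edges, called \emph{links}, so that each port meets one link. A \emph{pendant block} at a node is a block with both ports joined to that node.

To build a \emph{module}, take an initial segment, in breadth-first order, of the infinite rooted $b$-ary tree. Call its nodes \emph{hubs}. In parallel with each tree edge, add a necklace of length $\lceil L\rceil$. Give a hub with $j$ children $b-j$ pendant blocks. Every node now has degree $d$, except the root, which has degree $d-2$. Take $M$ modules, and join their roots in a cycle by \emph{outer} necklaces of length $M$. The result is connected and $d$-regular.

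To obtain exactly $n$ nodes, start with one hub per module. Add hubs to the modules in turn, for as long as this leaves the total at least $(d+1)^2$ short of $n$. Each hub adds $O(d^2)$ nodes, so the final deficit is $O(d^2)$. It can be written as a sum of $O(d)$ terms equal to $d+1$ or $d+2$. Insert blocks of these sizes into one outer necklace, where a block on $d+2$ nodes is $K_{d+2}$ minus a perfect matching and one further edge. Call the resulting graph $G_{\alpha,c}$.

Each module has $(1+o(1))n/M$ nodes, and a proportion $1-o(1)$ of them lie in pendant blocks. The largest depth $\sigma$ of a hub satisfies
\[
\sigma\le1+\log_b(n/M)=(1-\alpha+o(1))\sqrt L/c.
\]
Every node is within graph distance $O(M)$ of all nodes of some module. By \eqref{eq:age}, $X(G_{\alpha,c})=O(dM)\le n^\alpha$.

\begin{lem}\label{lem:constr}
The network $G_{\alpha,c}$ satisfies
\[
P(G_{\alpha,c})\ge\exp\Big(-\big(2qc+2\beta(1-\alpha)/c+o(1)\big)\sqrt L\Big).
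\]
Moreover, $H\le(2c+2(1-\alpha)/c+o(1))\sqrt L$ with probability $1-o(1)$.
\end{lem}
\begin{Proof}
Fix a module $U$. Let the last injection into $U$ before time $0$ occur at node $s$ and time $-t$. Then $s$ is uniform on $U$, and $t$ is exponential with mean $(1+o(1))M$. Consider the following events.
\begin{itemize}
\item $M/L\le t\le ML$.
\item During $(-t-L,-t)$, a version is created and there is no injection into $U$.
\item During $[-2ML,0]$, neither outer necklace adjacent to $U$ receives an injection or is crossed by a chain toward $U$.
\end{itemize}
Each has probability $1-o(1)$. For the third, the expected number of injections is $O(M^2dL/n)=o(1)$. A crossing requires at least $M$ specified links to ring in order, which has probability at most $2L/d$ by Markov's inequality.

These events are jointly independent of $s$ and of the rings inside $U$. When they occur, no other injection of the same or a newer version reaches $U$ by time $0$. Only the root of $U$ has neighbors outside $U$, so earliest chains between nodes of $U$ stay in $U$. Hence $H_i=1+H_U(s,i)$ for every $i\in U$ with $T_U(s,i)\le M/L$. The graph diameter of $U$ is $O(L)$, so $\E T_U(s,i)=O(dL)$. The condition on $T_U(s,i)$ therefore fails with probability at most $n^{-\alpha+o(1)}$.

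Consider first-passage percolation from a hub into one of its pendant blocks. Subtract the smaller of the two link weights from both. The remaining positive weight is exponential with mean $d$, and acts as the weight of the deleted edge. So the hopcount to a uniform node of the block is at most $1+H'$, where $H'$ is the hopcount from a fixed node to a uniform node in $K_{d+1}$. The geodesic tree in $K_{d+1}$ is a uniform recursive tree~\cite{janson}, which gives
\[
\E z^{H'}=\frac1{d+1}\prod_{j=1}^d\Big(1+\frac zj\Big).
\]
Since $1+p/j\ge(1+1/j)^p$, we have $\E p^{H'}\ge(d+1)^{-q}$. For each fixed $z>1$ we have $\E z^{H'}=O(d^{z-1})$. Taking $z$ close to $1$ shows that $H'\le(1+o(1))\log d$ with probability $1-o(1)$.

Let $i$ be uniform on $U$. With probability $1-o(1)$, the nodes $s$ and $i$ lie in different pendant blocks. Hubs are cut vertices, so the geodesic between them splits into independent pieces. A tree edge is heavier than its parallel necklace with probability at most $2^{-L}$. Thus, on an event of probability $1-o(1)$ that is independent of the two end pieces,
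\[
H_U(s,i)\le2\sigma+2+H'+H'',
\]
where $H''$ is an independent copy of $H'$. The modules contain all but $o(n)$ nodes, so the claim about $H$ follows. We also obtain
\[
P(G_{\alpha,c})\ge(1-o(1))\,p^{2\sigma+3}(d+1)^{-2q}-n^{-\alpha+o(1)},
\]
and the last term is negligible.
\end{Proof}

The choice $c=\sqrt{(1-\alpha)\beta/q}$ gives the lower bound in \eqref{eq:tradeoff}, and the case $\alpha=1/2$ gives the one in \eqref{eq:main}. The constant in \eqref{eq:tradeoff} is strictly decreasing in $\alpha$. So a sequence attaining \eqref{eq:main} eventually has $X(G)>n^\alpha$ for every $\alpha<1/2$. With Lemma~\ref{lem:age}, this completes the proof of Theorem~\ref{thm:main}. The choice $c=\sqrt{1-\alpha}$ completes the proof of Theorem~\ref{thm:hop}.

\section{Remarks}
The comparison of $K_n$ and $C_n$ in~\cite{msu} suggested that freshness and truthfulness improve together. Theorem~\ref{thm:main} shows that for the best regular networks they conflict. A packet is not corrupted while it waits, and the networks of Section~\ref{sec:lower} use long waits at hubs to reach many nodes in few hops.

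The two-state model of degradation is not essential. Suppose the probability that a packet is still usable after $k$ hops is nonincreasing in $k$ and equals $p^{k+o(k)}$ for some $p\in(0,1)$. The constants in Theorem~\ref{thm:main} are continuous in $p$, so the same formulas give the optimal proportion of usable packets.

Our results concern fixed $p$ and the rule that ties are rejected. We have not determined the optimum when truth wins ties, as in~\cite{ku}. Our construction also depends on a small set of hubs, which a vertex-transitive graph cannot have. We leave open whether $P(G)$ is polynomially small in every connected vertex-transitive network.

\end{document}
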